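# Exact Magnitude Guidance Gives HiZO a Logarithmic Speedup on Well-Conditioned Separable Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Hebbian-informed zeroth-order optimization (HiZO) allocates perturbation variance in proportion to scores that stand in for gradient magnitudes. Its convergence theory assumes that this allocation stays aligned with the gradient. We determine how much alignment it sustains when the scores equal the current gradient magnitudes at every step. We consider well-conditioned separable quadratics in dimension $d$, with exact loss evaluations, learning rates of order $1/d$, and an initial gradient without zero entries. The long-run speedup over isotropic sampling is $\Theta(\log d)$, although the alignment at a single state can range from $1$ to nearly $d$. Raising the scores to a power $p\in(1,2)$ improves the speedup to $d^{p-1+o(1)}$. Both results tolerate constant-factor errors in the scores. For exact scores, the upper bounds extend to well-conditioned Hessians with bounded absolute row sums. In the separable case, mixing the linear rule with a fraction $\nu\ge d^{-1/2}$ of isotropic variance limits the speedup to $O(\log(2/\nu))$, even if half of the budget is then reallocated arbitrarily.

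## 1 Introduction

Zeroth-order (ZO) methods such as MeZO train models from loss evaluations alone (Malladi et al., 2023). With isotropic perturbations, their step count on well-conditioned problems grows linearly with the number $d$ of parameters (Nesterov & Spokoiny, 2017). Guided methods try to lower this cost by sampling directions that are more likely to meet the gradient (Maheswaranathan et al., 2019; Lin et al., 2026). Appendix A reviews related work.

HiZO (Anonymous, 2026) gives each weight a variance proportional to the magnitude of its input–output covariance. Its analysis rests on the alignment $A_t=g_t^\top C_tg_t/\|g_t\|_2^2$ between the gradient $g_t$ and the sampling covariance $C_t$. If $A_t\ge1+\gamma$ at every step, the stationarity bound improves by the factor $1+\gamma$, up to a Gaussian fourth-moment correction. A separate calculation evaluates $A_t$ at states where the scores are proportional to the gradient magnitudes. It gives $d/s$ when the gradient has $s$ equal nonzero entries, and about $2$ when the entries are independent standard Gaussians.

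These results leave open which values persist during training. A ZO step adds noise to every coordinate it perturbs, so guidance reshapes the gradient profile on which its benefit depends. This raises the question:

*If the scores are correct at every step, how much alignment does HiZO sustain along its own trajectory?*

Neither single-state calculation predicts the answer. For well-conditioned quadratics with exact evaluations and learning rates of order $1/d$, we prove three results.

- **A logarithmic law.** On separable quadratics, from any gradient without zero entries, the long-run alignment and speedup are $\Theta(\log d)$. The upper bound also holds for Hessians with bounded absolute row sums.
- **A polynomial improvement.** On the same separable problems, replacing each score by its $p$th power, $1<p<2$, raises both quantities to $d^{p-1+o(1)}$.
- **A limit under variance floors.** In the separable case, mixing the linear rule with a fraction $\nu\ge d^{-1/2}$ of isotropic variance caps both quantities at $O(\log(2/\nu))$. Reallocating half of the budget with full knowledge of the gradient does not remove this cap.

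## 2 Methods

### 2.1 Update and objective

Let
$$F(\theta)=F_{\inf}+\tfrac12(\theta-\theta_\star)^\top S(\theta-\theta_\star),\qquad g_t=\nabla F(\theta_t),\qquad f_t=F(\theta_t)-F_{\inf}.$$
Given the history $\mathcal F_t$, the method chooses a learning rate $\eta_t$ and variance weights $H_t\ge0$ with $\sum_iH_{t,i}=d$. The two-sided difference is exact on quadratics, so the HiZO update is
$$z_t=\sqrt{H_t}\odot\xi_t,\qquad \xi_t\sim\mathcal N(0,I_d),\qquad \theta_{t+1}=\theta_t-\eta_t(g_t^\top z_t)z_t. \tag{1}$$
Here $\xi_t$ is independent of $\mathcal F_t$. Isotropic MeZO is the case $H_t=\mathbf 1$. Fix a constant $\Lambda\ge3$.

**Assumption 1 (Conditioning and learning rates).** *The matrix $S$ is symmetric, $S\succeq\Lambda^{-1}I_d$, and $\max_i\sum_j|S_{ij}|\le1$. The learning rates satisfy $\Lambda^{-1}\le d\eta_t\le1/3$.*

The objective is then $1$-smooth. The rate $1/(3d)$ is the one that HiZO's Gaussian analysis provides when only the trace of the covariance is controlled.

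### 2.2 Exact magnitude guidance and its variants

**Assumption 2 (Magnitude guidance with exponent $p$).** *At every step,*
$$H_{t,i}=\kappa_{t,i}\,\frac{d\,|g_{t,i}|^p}{\|g_t\|_p^p}. \tag{2}$$
*If $S$ is diagonal, the factors $\kappa_{t,i}\in[\Lambda^{-1},\Lambda]$ may depend arbitrarily on $\mathcal F_t$, subject to the variance budget. Otherwise $\kappa_{t,i}=1$.*

**Connection to Hebbian covariance.** In HiZO's one-layer model, the input covariance is $\Sigma$, the Hebbian covariance is $B=W\Sigma$, and the gradient is $G=B-Q$, where $Q$ is the target covariance. The Hessian is block diagonal with blocks $\Sigma$. When $Q=0$, we have $G=B$ everywhere. The allocation $H\propto|B|$, computed from population statistics at the current weights, then satisfies Assumption 2 with $p=1$.

When $Q\ne0$, exact proportionality confines $W$ to a line. Assumption 2 then describes an ideal source of scores that keeps tracking the gradient magnitudes off that line.

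**Sustained alignment.** We study
$$A_t=\frac{\sum_iH_{t,i}g_{t,i}^2}{\|g_t\|_2^2},\qquad \overline A_T=\frac1T\sum_{t<T}\mathbb EA_t .$$
Throughout, $d$ is sufficiently large. Constants $c,C>0$ and the threshold for $d$ may depend on $\Lambda$, $p$, and other fixed parameters, but never on $T$ or $g_0$. The constants do not depend on $d$.

## 3 Theoretical Analysis

### 3.1 Sustained alignment under magnitude guidance

Alignment determines the convergence exponent from both sides.

**Proposition 1 (Alignment equals speedup).** *Under Assumption 1, for any weights and any $g_0\neq0$,*
$$c\,\overline A_T\le\frac dT\,\mathbb E\log\frac{f_0}{f_T}\le C\,\overline A_T .$$

MeZO has $\overline A_T=1$, so $\overline A_T$ is the speedup in this exponent up to a constant factor. For an initial gradient without zero entries, define
$$R=\log\frac{d\max_i|g_{0,i}|}{\min_i|g_{0,i}|}.$$
Some such restriction is necessary: for diagonal $S$, a zero entry never moves under (2).

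**Theorem 1 (Speed limit).** *Let Assumptions 1 and 2 hold with $1\le p<2$, and let $g_0$ have no zero entries. For every $T\ge1$,*
$$\overline A_T\le C\Big(d^{p-1}(\log d)^{2-p}+\frac{dR}{T}\Big).$$

**Theorem 2 (Attainment).** *Suppose in addition that $S$ is diagonal, and fix $\varepsilon>0$. For all sufficiently large $T$,*
$$\overline A_T\ge\begin{cases}c\log d,&p=1,\\ d^{\,p-1-\varepsilon},&1<p<2.\end{cases}$$
*If $A_0\le\log d$ and $R\le d$, this holds for every $T\ge Cd$.*

Appendix B proves the proposition. Appendices C and D prove the theorems.

**Consequences for HiZO.** Take $p=1$. If $A_t\ge1+\gamma$ almost surely for the first $dR/\log d$ steps, then $\gamma=O(\log d)$. By Jensen's inequality, reaching $\mathbb Ef_T\le e^{-a}f_0$ requires
$$T\ge c\,\frac{d}{\log d}\,(a-CR).$$
In particular, the alignment $d/s$ of a very sparse gradient is only transient once the other entries are nonzero, however small they are.

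Conversely, consider the one-layer model with $\Sigma=I$, $Q=0$, and independent standard Gaussian initial weights. With probability $1-o(1)$ over the initialization, $A_0=2+o(1)$ and $R=O(\log d)$. The theorems give $\overline A_T=\Theta(\log d)$ for all $T\ge Cd$. The method therefore creates alignment that was absent at the start.

**Why a logarithm appears.** The following heuristic is not used in the proofs. A small gradient entry diffuses with variance proportional to $|g_i|^p$, so its occupation density is proportional to $|g_i|^{-p}$. At $p=1$, about $\log d$ dyadic scales hold comparable numbers of entries. The top scales hold about $d/\log d$ entries and receive most of the budget.

For $p>1$, suppose that $n$ entries occupy the top scale. The noise from one step cuts off the density at relative size $n^{-1/(2-p)}$. Counting all entries gives $d\approx n^{1/(2-p)}$, and hence a speedup $d/n\approx d^{p-1}$.

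### 3.2 Variance floors and additional guidance

The next bound needs only a lower bound on the weights. Write $\mu_t=\|g_t\|_1/d$.

**Theorem 3 (Speed limit with a floor).** *Let Assumption 1 hold with $S$ diagonal and $g_0\ne0$. Let $\delta\in[1/\log d,\,1/4]$, and suppose that at every step*
$$H_{t,i}\ge\Lambda^{-1}\max\Big\{d^{-1/2},\ \min\big(1,|g_{t,i}|/\mu_t\big)^{1-\delta}\Big\}. \tag{3}$$
*Then $\overline A_T\le C\,(1/\delta+d\log d/T)$, where $C$ depends only on $\Lambda$.*

The proof is in Appendix C.1.

**Linear scores with a floor.** Let $H_{t,i}=1-a_t+a_t|g_{t,i}|/\mu_t$, where $0\le a_t\le1-\nu$ and $d^{-1/2}\le\nu\le e^{-4}$. Then $H_{t,i}\ge\max\{\nu,\min(1,|g_{t,i}|/\mu_t)\}$. Taking $\delta=1/\log(1/\nu)$ gives $\nu^\delta=1/e$, so (3) holds and the long-run speedup is $O(\log(1/\nu))$. Larger floors are covered by the case $\nu=e^{-4}$. HiZO's bounded affine rescaling with lower limit $2\nu$ has this form as long as the smallest score is at most $\nu$ times the mean.

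**Exponents below one.** Mix the exact rule (2), for fixed $0<p<1$, with a fraction $d^{-1/2}$ of isotropic variance. Since $\|g_t\|_p^p\le d\mu_t^p$, condition (3) holds with $\delta=\min(1-p,1/4)$. The long-run speedup is $O(1/(1-p))$.

**Combining sources of guidance.** Averaging either rule with any other allocation preserves (3) after doubling $\Lambda$. The other allocation could, for example, place all its variance on the largest gradient entry.

## 4 Conclusions and Discussion

On well-conditioned separable quadratics, exact magnitude information is worth a factor $\Theta(\log d)$ under HiZO's linear allocation. This limit comes from the allocation rule: the same information yields a polynomial speedup for each exponent in $(1,2)$. Exponents below one, with a vanishing floor, yield at most a constant.

These are statements about the update (1), rather than oracle lower bounds. They use noiseless evaluations and scores taken at the current iterate, so they do not cover minibatch noise or HiZO's one-step cache delay. Whether higher powers help with the imperfect scores of language models is an empirical question that we have not tested.

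## AI Use Statement

This paper, including its proofs, was written by an AI system.

# Appendix

## A Related Work

### A.1 Guided sampling

Lin et al. (2026) compute the directional accuracy of activation-guided estimates at a given state. Ma & Huang (2025) study minimum-variance perturbations whose covariance is isotropic. Ryabchenko et al. (2026), like HiZO, bound convergence in terms of the guidance quality realized along the trajectory. Our results determine that quality for a family of rules.

Weights proportional to a power of the residual appear in the weighted Kaczmarz method of Steinerberger (2020); see also Gower et al. (2019). For the identity matrix, its one-step gain is $\|g\|_{p+2}^{p+2}/(\|g\|_p^p\|g\|_2^2)$, which equals our $A_t/d$. Its convergence rate is bounded by taking the worst state. That method samples one equation per step, whereas (1) perturbs all coordinates at once, and the resulting noise drives our theorems.

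### A.2 State-dependent noise

Diffusions with variance proportional to the state go back to Feller (1951). HaoChen et al. (2020) and Chen et al. (2023) show that state-dependent noise can drive SGD toward sparse parameters. Appendix D quantifies this mechanism for the gradient of a ZO method. We also use several standard tools: concave test functions modeled on the scale function of a diffusion, exponential drift bounds (Hajek, 1982), and the norm $\ell_{1+1/\log d}$ as a substitute for $\ell_1$ (Ben-Tal et al., 2001).

## B One-Step Estimates

### B.1 Notation and Gaussian products

When considering one step, we omit $t$ and mark time $t+1$ by a superscript $+$. Expectations, probabilities, and $L^j$ norms are then conditional on $\mathcal F_t$. All one-step statements are invariant under rescaling $g$, so we may choose units. For time averages we write $\langle X\rangle=T^{-1}\sum_{t<T}\mathbb EX_t$.

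Set
$$P_i=H_i/d,\qquad D=\sum_iP_ig_i^2,\qquad M_q=\sum_i|g_i|^q,\qquad \Delta=g^+-g=-\eta(g^\top z)Sz.$$
A *Gaussian product* is a product of two jointly Gaussian standard normal variables. The letter $\omega$ always denotes one. For each fixed vector $y$,
$$y^\top\Delta=-d\eta\Big(D\sum_jP_j(Sy)_j^2\Big)^{1/2}\omega,\qquad \mathbb E\Delta=-d\eta\,S\operatorname{diag}(P)g. \tag{4}$$
In particular,
$$\Delta_i=-\rho_i\omega_i,\qquad \rho_i^2=(d\eta)^2D\sum_jS_{ij}^2P_j\ge cDP_i. \tag{5}$$
We never assume independence between different Gaussian products.

**Lemma 1.** *Uniformly over Gaussian products, $\mathbb E\omega^2\in[1,3]$ and $\|\omega\|_{L^j}\le C_j$. For all $s,b\ge0$,*
$$\sup_y\Pr(|\omega-y|\le s)\le C\sqrt s,\qquad \big\|\log|1-b\omega|\big\|_{L^2}\le Cb .$$

*Proof.* If the correlation is $a$, then $\omega$ has the law of $\frac{1+a}2G_1^2-\frac{1-a}2G_2^2$, with $G_1,G_2$ independent standard normals. This gives the moment bounds. One coefficient is at least $1/2$, and $\sup_y\Pr(|G_1^2-y|\le s)\le C\sqrt s$. Conditioning on the other variable proves the small-ball bound.

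It follows that $\log|1-b\omega|=\log b+\log|\omega-1/b|$ has $L^4$ norm at most $C(1+|\log b|)$. This suffices for $b\ge1$. For $b<1$, use $|\log|1-b\omega||\le2b|\omega|$ on $\{b|\omega|\le1/2\}$. The complement has probability at most $Cb^8$, so Hölder's inequality bounds its contribution by $C(1+|\log b|)b^2\le Cb$. ∎

Gaussian products have no atoms. Under Assumption 2, nonzero entries therefore stay nonzero almost surely.

### B.2 Proof of Proposition 1

Put $s=g^\top z$. Gaussian moments give $\mathbb Es^2=dD$ and
$$\mathbb E[s^2\|z\|_2^2]=d^2D+2\sum_iH_i^2g_i^2\le3d^2D.$$
Since $S\preceq I$ and $d\eta\le1/3$, we obtain $\mathbb Ef^+\le f-d\eta D/2$. Also $f=\frac12g^\top S^{-1}g\asymp\|g\|_2^2$, so $D/f\asymp A/d$. Jensen's inequality gives $\mathbb E\log(f^+/f)\le-cA/d$.

In the other direction, Cauchy–Schwarz for the inner product defined by $S^{-1}$ gives
$$\sqrt{f^+/f}\ge\frac{|g^\top S^{-1}g^+|}{2f}=|1-b\omega|,\qquad b=\frac{d\eta D}{2f}.$$
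Lemma 1 yields $\mathbb E\log(f^+/f)\ge-CA/d$. Sum both inequalities over $t$. ∎

Since $\log f=2\log\|g\|_q+O(\log d)$ for $q\ge1$, we also have
$$\overline A_T\le\frac{Cd}{T}\Big(\mathbb E\log\frac{\|g_0\|_q}{\|g_T\|_q}+C\log d\Big). \tag{6}$$

### B.3 Noise increases convex norms

For $q\in[1,2]$, take $y_i=\operatorname{sign}(g_i)|g_i|^{q-1}$ and define
$$b_q=\frac{d\eta}{M_q}\Big(D\sum_jP_j(Sy)_j^2\Big)^{1/2},\qquad J_q=\frac{q-1}{M_q}\sum_i\rho_i^2\max(|g_i|,\rho_i)^{q-2}.$$

**Lemma 2.** *We have $\|g^+\|_q\ge\|g\|_q\,|1-b_q\omega|$. If $q>1$, there are random variables $X,\zeta\ge0$ with*
$$\log\frac{M_q^+}{M_q}\ge\log(1+X)-\zeta,\qquad \|\zeta\|_{L^2}\le Cb_q,\qquad \Pr(X\ge cJ_q)\ge\tfrac34 .$$
*The constants are independent of $q$.*

*Proof.* The first claim is Hölder's inequality applied to $y^\top g^+=M_q(1-b_q\omega)$.

Define $X$ by $M_q^+/M_q=1-qb_q\omega+X$. Taylor's formula gives
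$$X\ge\frac{q-1}{2M_q}\sum_i\Delta_i^2(|g_i|+|\Delta_i|)^{q-2}.$$
Each summand increases with $|\Delta_i|$, and $|\omega_i|\ge c$ with probability at least $7/8$. By Markov's inequality, with probability at least $3/4$ the indices with $|\omega_i|\ge c$ carry at least half of the sum defining $J_q$. On that event $X\ge cJ_q$.

Finally, the first claim implies
$$1+X\le\frac{M_q^+}{M_q}\Big(1+\frac{qb_q|\omega|}{|1-b_q\omega|^q}\Big).$$
We may thus take $\zeta=qb_q|\omega|+q\,|\log|1-b_q\omega||$ and apply Lemma 1. ∎

## C Proofs of the Speed Limits

### C.1 Proof of Theorem 3

Choose units with $\|g\|_1=d$, and put $q=1+\delta$. Then $M_q\ge d$. Since $S$ is diagonal, Jensen's inequality gives $\sum_jP_j(Sy)_j^2\le D^\delta$. Hence
$$b_q\le\bar b:=D^{q/2}/M_q\le1,$$
where the last inequality uses $D\le\|g\|_\infty^2$.

At least half of the indices have $|g_i|\le2$. For these, (3) and (5) give
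$$\rho_i^2\max(|g_i|,\rho_i)^{q-2}\ge c\min\{D/d,\ D^{q/2}d^{-3q/4}\}.$$
Since $q\le5/4$, it follows that $J_q\ge K\bar b$, where $K=c\delta\min\{D^{(1-\delta)/2},d^{1/16}\}$. Lemma 2 and concavity of the logarithm give
$$\mathbb E\log(M_q^+/M_q)\ge\bar b\,\big(c\log(1+K)-C\big).$$
Because $\delta d^{1/16}\to\infty$, the right side is nonnegative unless $D^{(1-\delta)/2}\le C/\delta$. In that case
$$\bar b\le(C/\delta)^{(1+\delta)/(1-\delta)}/d\le C'/(\delta d).$$
Thus the drift is always at least $-C/(\delta d)$, and (6) finishes the proof. ∎

### C.2 A measure of concentration

Without a floor, very small entries receive almost no noise, so we must also show that they are rare. From now on Assumption 2 holds. Set
$$\alpha=2-p,\qquad q_*=1+\frac1{\log d},\qquad h=\Big(\frac{\|g\|_{p+2}}{\|g\|_p}\Big)^{p(p+2)/2}\in[1/d,1].$$
A vector with $n$ equal nonzero entries has $h=1/n$.

For the rest of Appendix C, choose units with $M_p=M_{p+2}$. Their common value is $1/h$. Log-convexity of $q\mapsto M_q$ gives
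$$M_q\le1/h\quad(p\le q\le p+2),\qquad M_q\ge1/h\quad(q\le p). \tag{7}$$
In these units $P_i\asymp h|g_i|^p$ and $D\asymp1$. We obtain two scale-invariant inequalities:
$$A\ge c\,dh,\qquad h\ge M_{2p}/M_p^2. \tag{8}$$

**Lemma 3.** *For $q\in[1,p]\cup\{q_*\}$, we have $b_q\le Ch$. Moreover, $M_{p+2}^+\le(1+\beta)M_{p+2}$ for a random variable $\beta$ with $\mathbb E\beta\le Ch$ and $\|\beta\|_{L^j}\le C_j\sqrt h$.*

*Proof.* The row-sum condition gives $(Sy)_j^2\le\sum_k|S_{jk}|y_k^2$. For $r\ge0$, it also gives
$$\sum_{j,k}|S_{jk}||g_j|^p|g_k|^r\le2M_{p+r}. \tag{9}$$
Taking $r=2q-2$ and using (7), we get $b_q\le C/M_q$. The first claim follows from (7) and $M_{q_*}\ge M_1^{q_*}/e\ge1/(eh)$.

Now take $y_i=\operatorname{sign}(g_i)|g_i|^{p+1}$. By Taylor's formula we may set
$$\beta=h(p+2)\,y^\top\Delta+Ch\sum_i\big(|g_i|^p\Delta_i^2+|\Delta_i|^{p+2}\big).$$
Equation (9) gives $\sum_i|g_i|^p\rho_i^2\le C$ and $\sum_i\rho_i^2\le C$. The second term therefore has $L^j$ norm at most $C_jh$.

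By (4) and (9), the squared coefficient of the Gaussian product in $y^\top\Delta$ is at most
$$ChM_{3p+2}\le C\|g\|_\infty^{2p}\le C/h.$$
Finally, $\mathbb Ey^\top\Delta\le0$. For diagonal $S$ this holds term by term. Otherwise $\operatorname{diag}(P)g=hy$, and it follows from $S\succeq0$. ∎

### C.3 Very small entries are rare

Let $h_*\in(0,1)$ be a small constant and write $\hat h=\min(h,h_*)$. The constants in the next two lemmas do not depend on $h_*$.

**Lemma 4.** *For each integer $k\ge0$ there is a random variable $\Omega\ge0$ with*
$$(\hat h^+)^k\le\Omega\,\hat h^k,\qquad \mathbb E\Omega\le1+C\hat h,\qquad \|\Omega-1\|_{L^2}\le C\hat h^{1/2}.$$
*For $k=0$ we may take $\Omega=1$.*

*Proof.* If $k=0$ or $h\ge h_*$, take $\Omega=1$. Otherwise, on the event $\{|\beta|\le\frac12,\ b_p|\omega|\le\frac12\}$, Lemmas 2 and 3 allow
$$\Omega=(1+\beta)^{kp/2}|1-b_p\omega|^{-kp(p+2)/2}=1+\tfrac{kp}2\beta+O(\beta^2+b_p|\omega|).$$
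Off this event, take $\Omega=h^{-k}$. The complement has probability at most $C_jh^{j/2}$ for every $j$. The moment bounds follow from Lemma 3 by taking $j$ large. ∎

Define
$$g_\circ=(M_{p+2}/M_p^2)^{1/\alpha},\qquad U=\frac1d\sum_i\log_+\frac{g_\circ}{|g_i|}.$$
In the present units $g_\circ=h^{1/\alpha}$. Also $g_\circ\le\|g\|_\infty$, so $U_0\le R$.

**Lemma 5.** *For each integer $k\ge1$ and all sufficiently small $h_*$,*
$$\langle\hat h^kU\rangle\le C\langle\hat h^k\rangle+Ch_0^kR/T.$$

*Proof.* By (5), $g_\circ/\rho_i\le C(g_\circ/|g_i|)^{p/2}$. Therefore
$$\log_+\frac{g_\circ^+}{|g_i^+|}\le\frac p2\log_+\frac{g_\circ}{|g_i|}+C+\log_+\frac{g_\circ^+}{g_\circ}+\log_+\frac{\rho_i}{|g_i-\rho_i\omega_i|}.$$
The last two terms are bounded in $L^2$ by Lemmas 1–3. Averaging over $i$ gives $U^+\le\frac p2U+Z$ with $\|Z\|_{L^2}\le C$. For small $h_*$, Lemma 4 then yields
$$\mathbb E[(\hat h^+)^kU^+]\le\hat h^k\Big(\frac{2+p}4U+C\Big).$$
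Sum over $t$ and use $(2+p)/4<1$. ∎

### C.4 Moment bounds and proof of Theorem 1

**Proposition 2.** *We have*
$$\langle h\rangle\le C\big((\log d/d)^\alpha+R/T\big).$$
*For every fixed integer $k\ge2$ and fixed $\delta>0$,*
$$\langle h^k\rangle\le C\big(d^{(\delta-\alpha)k}+h_0^{k-1}R/T\big).$$

*Proof.* Let $q_j=p-j\alpha$, and let $m\ge0$ be the first index with $q_m\le1$. Put $\mathcal Q=\{q_0,\dots,q_{m-1}\}\cup\{q_*\}$. Fix $k\ge1$. Let $L=1/h_*$ if $k=1$, and let $L=\log d\ge1/h_*$ otherwise. Until the last paragraph, constants are independent of $h_*$.

*Step 1: the gains $J_q$ are usually small.* For $q\in\mathcal Q$, let
$$V=\log\big(d\|g\|_{p+2}/\|g\|_q\big)\in[0,\log d].$$
Lemmas 2 and 3 give
$$0\le V^+\le V+\frac\beta{p+2}+\frac\zeta q-\frac1q\log(1+X).$$
Multiply by the variable $\Omega$ from Lemma 4 with exponent $k-1$. Then:

- $\mathbb E[\Omega\beta]\le Ch$ and $\mathbb E[\Omega\zeta]\le Ch$ by Cauchy–Schwarz, and $h\le L\hat h$.
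- $V(\mathbb E\Omega-1)\le CL\hat h$. This term vanishes when $k=1$.
- $\Pr(\Omega\ge\frac12)\ge\frac34$ for small $h_*$, so $\mathbb E[\Omega\log(1+X)]\ge c\log(1+J_q)$.

Telescoping $\hat h^{k-1}V$ yields
$$\langle\hat h^{k-1}\log(1+J_q)\rangle\le CL\langle\hat h^k\rangle+Ch_0^{k-1}R/T. \tag{10}$$

We may assume $\langle\hat h^k\rangle\ge h_0^{k-1}R/T$, since otherwise the claim holds. Consider the probability measure on pairs of times and outcomes that gives an event $E$ the mass $\langle\hat h^k\mathbf 1_E\rangle/\langle\hat h^k\rangle$. By Lemma 5, (10), and Markov's inequality, the event
$$U\le C,\qquad \log(1+J_q)\le CL\hat h\quad\text{for all }q\in\mathcal Q \tag{11}$$
has mass at least $1/2$. On it, $J_q\le Kh$, where $K=CLe^{CLh_*}\ge1$.

*Step 2: on this event, $h$ is small.* Put $a_i=\max(|g_i|,g_\circ)$, so that $ha_i^p\le a_i^2$. Since $U\le C$, at least half of the indices satisfy $|g_i|\ge cg_\circ$. For these, $\rho_i^2\ge cha_i^p$. Monotonicity in $\rho_i$ then gives
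$$\rho_i^2\max(|g_i|,\rho_i)^{q-2}\ge c\,h\,a_i^{q-\alpha}.$$
The remaining indices have the smallest possible value $a_i=g_\circ$, and $q-\alpha>0$. Thus $J_q\le Kh$ implies
$$\sum_ia_i^{q-\alpha}\le\frac{CK}{q-1}M_q\qquad(q\in\mathcal Q). \tag{12}$$
Applying (12) at $q_0,\dots,q_{m-1}$ gives $M_{q_m}\le CK^m/h$. Since $q_m\le q_*\le p+2$, log-convexity gives the same bound for $M_{q_*}$. Applying (12) at $q_*$ now yields
$$d\,g_\circ^{\,p-1+1/\log d}\le CK^{m+1}(\log d)/h.$$
Substituting $g_\circ=h^{1/\alpha}$ and using $h\ge1/d$, we find
$$h\le h_{\max}:=(CK^{m+1}\log d/d)^\alpha .$$

Event (11) has mass at least $1/2$, so $\langle\hat h^k\rangle\le2h_{\max}^k$. If $k=1$, then $K$ is a constant. If $k\ge2$, then $K=Cd^{Ch_*}\log d$, and a small choice of $h_*$ gives $h_{\max}\le d^{\delta-\alpha}$. Finally, use $h\le\hat h/h_*$. ∎

**Proof of Theorem 1.** Lemmas 1–3 give $\mathbb E\log(\|g^+\|_p/\|g\|_p)\ge-Ch$. By (6), $\overline A_T\le Cd(\langle h\rangle+\log d/T)$. Apply Proposition 2 and $R\ge\log d$. ∎

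## D Proof of Attainment

Here $S$ is diagonal. We show that the gradient repeatedly halves its effective number of entries, until that number reaches a level $N_{\min}$.

### D.1 Counting active entries

Fix $\delta\in(0,\alpha^2/10]$ and set
$$\bar h=d^{\delta-\alpha},\qquad r_0=d^{-2/p+3\delta/\alpha},\qquad r_1=d^\delta r_0,\qquad \lambda=\Big(\int_{r_0}^{r_1}r^{-p}\,dr\Big)^{-1}.$$
Then $dr_1\le d^{-\alpha/10}$. Define
$$\phi(v)=\int_0^{|v|}e^{-s^\alpha}ds\asymp\min(|v|,1),\qquad \chi(v)=|v|e^{-|v|^\alpha}\le\phi(v).$$
For a small constant $\sigma$ and a large constant $C_1$, to be chosen in that order, let
$$N_{\max}=d\,\sup\phi/\sigma,\qquad N_{\min}=(C_1d\lambda)^p .$$
Evaluating $\lambda$ gives
$$N_{\min}\asymp d/\log d\quad(p=1),\qquad N_{\min}\asymp d^{\,\alpha+3\delta p(p-1)/\alpha}\quad(p>1). \tag{13}$$
In both cases $N_{\min}=o(d)$.

At level $N\in[N_{\min},N_{\max}]$, use the rescaled gradient $v=N^{1/p}g/\|g\|_p$, so that $\sum_i|v_i|^p=N$. Put
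$$Y_N=\frac1N\sum_i\phi(v_i),\qquad \Xi_N=\frac1N\sum_i\chi(v_i).$$
Always $Y_{N_{\max}}\le\sigma$. Also $Y_N\le2Y_{2N}$, because $NY_N$ increases with $N$.

**Lemma 6.** *Let $\sigma$ be sufficiently small. If $Y_N\le2\sigma$, then $hN\ge c/\sigma\ge1$, with $c$ independent of $\sigma$. If $Y_N\ge\sigma/4$, then $\Xi_N\ge c_\sigma>0$.*

*Proof.* Suppose $Y_N\le2\sigma$. Entries with $|v_i|\le1$ contribute at most $C\sigma N\le N/2$ to $\sum_i|v_i|^p$. There are at most $C\sigma N$ other entries. Cauchy–Schwarz gives $\sum_i|v_i|^{2p}\ge cN/\sigma$, and (8) proves the first claim.

For the second, choose $V=V(\sigma)$ so that entries with $|v_i|>V$ contribute at most $CV^{-p}\le\sigma/8$ to $Y_N$. For all other entries, $\chi(v_i)\ge e^{-V^\alpha}\phi(v_i)$. ∎

### D.2 Negative drift at each level

The corner of $\phi$ at zero produces upward drift, so we smooth it. Define
$$\vartheta(r)=\lambda\int_0^rs^{-p}\mathbf 1_{[r_0,r_1]}(s)\,ds,\qquad \psi(v)=\int_0^{|v|}e^{-s^\alpha}\vartheta(sN^{-1/p})\,ds,$$
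and let $\widetilde Y_N=N^{-1}\sum_i\psi(v_i)$. The function $\psi$ vanishes on $[-v_*,v_*]$, where $v_*=N^{1/p}r_0$, and it has a Lipschitz derivative. Set $\iota=\lambda N^{1-1/p}+N^{1/p}r_1$. Direct differentiation gives, almost everywhere,
$$0\le v\psi'(v)\le\chi(v),\qquad |v|^p\psi''(v)\le-\alpha\chi(v)+\iota . \tag{14}$$
Moreover,
$$0\le Y_N-\widetilde Y_N\le dr_1=o(1),\qquad d\iota/N\le1/C_1+o(1). \tag{15}$$
Here and below, $o(1)$ terms are bounded by deterministic quantities that vanish as $d\to\infty$, uniformly over levels and states.

**Lemma 7.** *The constants $\sigma$ and $C_1$ can be chosen so that the following holds, with $K=\log^2d$. If $h\le\bar h$ and $Y_N\le2\sigma$, there is an event $\mathcal E$ of conditional probability at least $1-d^{-3}$ such that*
$$\mathbb E\Big[e^{K(\widetilde Y_N^+-\sigma/2)}\mathbf 1_{\mathcal E}\Big]\le\Big(1-\frac{cK}N\Big)e^{K(\widetilde Y_N-\sigma/2)}+1 .$$

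*Proof.* Measure $\Delta$ in the units of $v$. Then $\rho_i^2\asymp\tau|v_i|^p$, where $\tau=h(hN)^{\alpha/p}$. Lemma 6 and $h\le\bar h$ give
$$\frac1N\le h\le\tau\le Cd^{-(\alpha-2\delta)/p},\qquad \tau v_*^{-\alpha}=h^{2/p}r_0^{-\alpha}\le d^{-\delta}. \tag{16}$$

Let $\omega_0$ be the Gaussian product in the bound $\|g^+\|_p\ge\|g\|_p|1-b_p\omega_0|$ of Lemma 2. First work on the event $\max_{0\le i\le d}|\omega_i|\le d^{\delta/4}$. Renormalization gives
$$|v_i^+|\le(1+2b_p|\omega_0|)\,|v_i+\Delta_i|,\qquad b_p|\omega_0|=o(1).$$
By (16), an entry with $|v_i|\ge v_*/2$ has $|\Delta_i|=o(|v_i|)$. Every other entry stays inside $[-v_*,v_*]$, both before and after renormalization.

Since $|v\chi'(v)|\le C\phi(v)$, multiplying $v$ by $1+o(1)$ changes $\chi(v)$ by $o(1)\phi(v)$. Taylor's formula and (14) therefore give
$$\psi(v_i^+)-\psi(v_i)\le\psi'(v_i)\Delta_i+\frac{\Delta_i^2}{2|v_i|^p}\big[-\alpha\chi(v_i)+e_d\phi(v_i)+2\iota\big]+2b_p|\omega_0|\big[\chi(v_i)+e_d\phi(v_i)\big] \tag{17}$$
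for a deterministic $e_d\ge0$ with $e_d\to0$. This also holds when $|v_i|<v_*/2$: the left side and $\psi'(v_i)$ vanish, and $\chi(v_i)\le\iota$.

Define $Z$, on the whole probability space, as $1/N$ times the sum of the right sides of (17). By (4), its linear part is a Gaussian product with coefficient at most $C\sqrt{\tau/N}\le C\tau$. That part has nonpositive mean, because $\mathbb E\Delta_i$ and $v_i$ have opposite signs. Using (15), $b_p\le Ch$, and $\Xi_N\le Y_N\le1$, we obtain
$$\|Z\|_{L^j}\le C_j\tau,\qquad \mathbb EZ\le-c\tau\Xi_N+Ch\,\Xi_N+C\tau\big(1/C_1+o(1)\big).$$
These constants do not depend on $\sigma$ or $C_1$.

By Lemma 6, $\tau/h\ge(c/\sigma)^{\alpha/p}$. Choose $\sigma$ so small that $Ch\le c\tau/2$, and then choose $C_1$ large in terms of $c_\sigma$. This ensures
$$\mathbb EZ\le-c\tau\qquad\text{whenever }Y_N\ge\sigma/4 .$$

Let $\mathcal E$ be the event that $\max_i|\omega_i|\le d^{\delta/4}$ and $|Z|\le\sqrt\tau$. High moments and (16) show that $\Pr(\mathcal E^c)\le d^{-3}$. On $\mathcal E$ we have $\widetilde Y_N^+\le\widetilde Y_N+Z$ and $K|Z|\le1$.

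If $Y_N<\sigma/4$, then $\widetilde Y_N^+\le\sigma/2$ on $\mathcal E$, and the expectation in the lemma is at most one. Otherwise, use $e^x\le1+x+x^2$ for $|x|\le1$, noting that the right side is positive for all $x$:
$$\mathbb E[e^{KZ}\mathbf 1_{\mathcal E}]\le1+K\,\mathbb EZ+K^2\,\mathbb EZ^2\le1-cK\tau\le1-cK/N .\qquad ∎$$

### D.3 Proof of Theorem 2

Let $N_j=2^{-j}N_{\max}$ for $0\le j\le n$, where $N_{\min}\le N_n<2N_{\min}$. Fix a large constant $C_2$. Consider a window of $T_0=\lceil4C_2N_{\max}\rceil=O(d)$ steps starting at time $t_0$. Put $t_j=t_{j-1}+\lceil C_2N_j\rceil$, so that $t_n\le t_0+T_0/2$.

**One level.** For $j\ge1$ and $t\ge t_{j-1}$ in the window, let $\mathcal G_{j,t}$ be the event that:

- $h_s\le\bar h$ and $Y_{N_j}(s)\le2\sigma$ for all $s\in[t_{j-1},t]$;
- the event $\mathcal E$ of Lemma 7, at level $N_j$, occurs at every step in $[t_{j-1},t)$.

Set $\varphi_t=\mathbb E[e^{K(\widetilde Y_{N_j}(t)-\sigma/2)}\mathbf 1_{\mathcal G_{j,t}}]$. Then $\varphi_{t_{j-1}}\le e^{2K\sigma}$, and Lemma 7 gives
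$$\varphi_{t+1}\le(1-cK/N_j)\varphi_t+1.$$
For large $C_2$, it follows that $\varphi_t\le1+T_0$ for all $t\ge t_j$ in the window. By (15) and Markov's inequality, at these times
$$\Pr\big(\mathcal G_{j,t}\cap\{Y_{N_j}(t)>\sigma\}\big)\le(1+T_0)e^{-K\sigma/4}. \tag{18}$$

**All levels.** There are $O(d\log d)$ pairs $(j,t)$. With probability $1-o(1)$, none of the events in (18) occurs, and $\mathcal E$ occurs whenever $\mathcal G_{j,t}$ holds.

Suppose also that $h_t\le\bar h$ throughout the window. We claim that $Y_{N_j}(t)\le\sigma$ for all $j$ and all $t\ge t_j$ in the window. This is always true for $j=0$. If it holds for $j-1$, then $Y_{N_j}\le2Y_{N_{j-1}}\le2\sigma$ from time $t_{j-1}$ onward. Thus $\mathcal G_{j,t}$ holds for the rest of the window, which proves the claim for $j$.

Lemma 6 now gives $h_t\ge1/(2N_{\min})$ throughout the second half of the window.

**Most windows have $h_t\le\bar h$.** Apply Proposition 2 with $\delta/2$ in place of $\delta$:
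$$\langle\mathbf 1\{h>\bar h\}\rangle\le C\big(d^{-\delta k/2}+h_0^{k-1}\bar h^{-k}R/T\big).$$
For a large fixed $k$, the right side is at most $d^{-2}$ once $T$ is sufficiently large. If $A_0\le\log d$ and $R\le d$, the same bound holds for every $T$. Indeed, (8) then gives $h_0\le d^{-\delta/2}\bar h$, so the second term is at most $d^{2-\delta(k-1)/2}$.

Take $T\ge T_0$ for which this bound holds, and consider the $\lfloor T/T_0\rfloor$ consecutive windows in $[0,T)$. The expected number containing a time with $h_t>\bar h$ is at most $T/d^2=o(T/T_0)$. Consequently $\langle h\rangle\ge c/N_{\min}$, and (8) gives
$$\overline A_T\ge c\,d/N_{\min}.$$
For $p=1$, take $\delta=1/10$ in (13) to obtain $\overline A_T\ge c\log d$. For $p>1$, choose $\delta$ small enough in terms of $\varepsilon$ to obtain $\overline A_T\ge d^{p-1-\varepsilon}$. ∎
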